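# Minimax Value Estimation in Discounted Inventory Systems under Envelope and Mean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a lost-sales inventory system with linear costs and observed i.i.d. demands. The demand density is unknown, but it lies below a given integrable envelope and its mean is known within a given tolerance. We assume that the envelope and the mean do not determine the density. For every envelope with a finite second moment, we find the minimax risk of estimating the discounted value function on the whole half-line. The formula is exact up to constants that do not depend on the sample size, the discount factor $\alpha\in[1/2,1)$, the tolerance, or the weight $(1+I)^\theta$, $0\le\theta\le1$, of the norm. Nonstationary value iteration, suitably started, attains this risk after a burn-in period. When the mean is known exactly, the value function multiplied by $1-\alpha$ can be estimated consistently, uniformly over all stock levels and all such discount factors, if and only if the envelope has a finite second moment.

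**Keywords:** discounted cost, inventory systems, minimax lower bounds, weighted norms, nonstationary value iteration, geometric sums

**AMS 2020 subject classifications:** 90B05, 62C20, 62G05, 93E20

## 1. Introduction

A manager facing unknown demand has to decide what to order, and also has to know what the stock on hand will cost. In the lost-sales model the inventory level follows

$$I_{t+1}=(I_t+q_t-D_t)^+,\qquad t=0,1,\ldots,$$

where $q_t$ is the order and the demands $D_t$ have density $\rho$. The cost in question is the optimal $\alpha$-discounted cost $V_\rho(I)$, an unbounded function of the initial stock $I$.

Minjárez-Sosa [10] estimates $V_\rho$ by projecting a density estimator onto a set of densities and making one dynamic programming update per observation. He proves convergence for fixed $\alpha$, without a rate, in a norm with a linearly growing weight. His set of densities has two particular features. It is defined by an envelope $\bar\rho$ with $\int s^2\bar\rho(s)\,ds<\infty$, and it involves the true mean demand $\bar D$.

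We determine how far this convergence theorem can be improved, and find that these two features decide the answer. Let $H=1/(1-\alpha)\ge2$. Suppose that the mean lies in $[\bar D-\varepsilon,\bar D]$, and measure the error with the weight $(1+I)^\theta$, $0\le\theta\le1$. Under the second moment condition, and provided that $\bar\rho$ and $\bar D$ do not determine $\rho$, the minimax risk after $t$ observations has order

$$\frac{H}{\sqrt t}+H^{1-\theta}\omega_{t,H}+H^{2-\theta}\min\Big\{\varepsilon,\frac1{\sqrt t}\Big\}.$$

Here $\omega_{t,H}$ is an explicit functional of the envelope, defined in (12).

For the linear weight of [10], the order is $H/\sqrt t$ whatever is known about the mean. Without a weight it is $H^2/\sqrt t$ for an unknown mean, and $H\omega_{t,H}$ for a known one. In the latter case the power envelopes suggested in [10] produce every exponent of $H$ between 1 and 2. The second moment condition, which the convergence theorem of [10] does not need (Remark 5.5), is necessary and sufficient for a stronger statement: with a known mean, $(1-\alpha)V_\rho(I)$ can be estimated uniformly in both $I$ and $\alpha$. When the condition fails, every estimator has infinite error in this sense at some fixed density, for every sample size.

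The closest lower bound is that of Qin, Simchi-Levi and Zhu [11]. For horizon $T$, with demand and initial stock in $[0,1]$, they show that valuation to accuracy $e$ needs order $T^3/e^2$ observations, while $T^2/e^2$ suffice from an empty stock. Their hard instance has mean demand of order $1/T$, which a fixed envelope excludes. Our difficulty comes from large stocks and from the tail of the demand, and the corresponding exponent ranges over all of $[2,4]$. Neither result contains the other. The exponent 3 is classical for finite Markov decision processes [1]. Limit theorems for empirical value functions are given in [3, 12], and [12] observes that the relative error can be insensitive to the discount factor. We know of no earlier minimax result for the inventory value function on the unbounded state space.

Our approach starts from Veinott's myopic solution [15], which makes the second derivative of $V_\rho$ a multiple of the law of a delayed geometric sum. Such sums are known to be stable under perturbations that preserve the mean (see, e.g., [6, 9]). To get an upper bound without logarithmic losses we use Brown's exponential approximation [2]. The matching lower bound comes from one value of the Laplace transform of $V_\rho$, combined with a two-point argument for linear functionals in the manner of [4]. Nonstationary value iteration goes back to [5, 8], and projected density estimators were used in adaptive control in [7].

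Section 2 sets up the model and the risk. Section 3 describes how the value function responds to a change of the demand law, and Section 4 constructs the estimator. The main results are stated in Section 5 and proved in Section 6. Section 7 contains closing remarks.

## 2. The inventory model

States and orders take values in $[0,\infty)$. The demands $D_0,D_1,\ldots$ are observed, nonnegative and i.i.d. with density $\rho$. The one-stage cost is

$$\tilde c(I,q,D)=cq+h(I+q-D)^++b(D-I-q)^+,\qquad b>c>0,\quad h>0.$$

Throughout, $\alpha\in[1/2,1)$ and $H=1/(1-\alpha)$. We write $V_\rho(I)$ for the infimum of $E\sum_t\alpha^t\tilde c(I_t,q_t,D_t)$ over all ordering policies with $I_0=I$. Its dependence on $\alpha$ is left implicit.

Densities are identified with measures, and $m(\mu)=\int s\,\mu(ds)$. Fix a nonnegative $\bar\rho\in L_1[0,\infty)$ and $\bar D>0$. For $0\le\varepsilon\le\bar D$ let

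$$\mathcal D_\varepsilon:=\{\rho\text{ a density}:\ \rho\le\bar\rho\text{ a.e.},\ \ \bar D-\varepsilon\le m(\rho)\le\bar D\}.$$

Then $\mathcal D:=\mathcal D_{\bar D}$ is the set onto which [10] projects, and $\mathcal D_0$ is the set in which the true density of [10] lies. The following assumption is always in force.

**Assumption 2.1** *The set $\mathcal D_0$ contains at least two densities that are not a.e. equal.*

We will say explicitly when we also use the condition

$$\int_0^\infty s^2\bar\rho(s)\,ds<\infty. \tag{1}$$

For $0\le\theta\le1$ put $\|u\|_\theta:=\sup_{I\ge0}|u(I)|/(1+I)^\theta$. Thus $\|\cdot\|_0$ is the supremum norm, and for fixed $\alpha$ the norm $\|\cdot\|_1$ is equivalent to the $W$-norm of [10]. The minimax risk is

$$R_t(\alpha,\theta,\varepsilon):=\inf_{\hat V}\ \sup_{\rho\in\mathcal D_\varepsilon}E\|\hat V-V_\rho\|_\theta, \tag{2}$$

where $\hat V$ ranges over all measurable maps from $(D_0,\ldots,D_{t-1})$ to continuous functions on $[0,\infty)$.

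The letter $C$ denotes a positive constant that depends only on $b,c,h,\bar\rho,\bar D$ and may change from line to line. We write $x\asymp y$ for $C^{-1}y\le x\le Cy$.

## 3. Dynamic programming under a perturbed demand law

Set $\kappa:=b+h-\alpha c$, $\tau:=(b-c)/\kappa$ and $\bar K:=\bar D(b+h)/h$. Then

$$\frac{b-c}{b+h}\le\tau\le\frac b{b+h},\qquad \kappa(1-\tau)=h+\frac cH,\qquad \frac{\bar D}{1-\tau}\le\bar K. \tag{3}$$

Since $\bar\rho$ is integrable, $2\gamma:=\inf_{\rho\in\mathcal D}\int(1-e^{-s})\rho(s)\,ds$ is positive. Let $\mathcal M\supset\mathcal D$ be the set of probability measures $\mu$ on $[0,\infty)$ with $m(\mu)\le\bar D$ and $\int(1-e^{-s})\mu(ds)\ge\gamma$. Their means are at least $\gamma$. If $X_1,\ldots,X_k$ are independent with laws in $\mathcal M$, Markov's inequality gives, for $x\ge0$,

$$P(X_1+\cdots+X_k\le x)\le\pi_k(x):=\min\{1,e^x(1-\gamma)^k\},\qquad \sum_{k\ge0}\alpha^k\pi_k(x)\le C\min\{1+x,H\}. \tag{4}$$

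For $\mu\in\mathcal M$ the dynamic programming operator is

$$T_\mu v(I):=\inf_{q\ge0}\int\big[\tilde c(I,q,s)+\alpha v((I+q-s)^+)\big]\mu(ds).$$

Writing $u(I)=v(I)+cI$, we have

$$T_\mu v(I)+cI=\inf_{y\ge I}J_\mu u(y),\qquad J_\mu u(y):=G_\mu(y)+\alpha\int u((y-s)^+)\mu(ds), \tag{5}$$

where

$$G_\mu(y):=b\,m(\mu)-(b-c)y+\kappa\int(y-s)^+\mu(ds).$$

The right derivative of $G_\mu$ is $\kappa(F_\mu(y)-\tau)$, where $F_\mu$ is the distribution function. By Markov's inequality it is nonnegative for $y\ge\bar D/(1-\tau)$. Hence, if $u$ is nondecreasing, the infimum in (5) may be restricted to $I\le y\le I\vee\bar K$, and it is again nondecreasing in $I$. For the same reason the order bound $b\bar DH/c\ge\bar D/(1-\tau)$ imposed in [10] never binds here.

For $\rho\in\mathcal D$ choose $K$ with $F_\rho(K)=\tau$. Let $Z$ have density $\rho 1_{(K,\infty)}/(1-\tau)$, so that $K\le EZ\le\bar K$. Let $S_k$ be a sum of $k$ independent demands, independent of $Z$. Define the measure

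$$\nu:=\kappa(1-\tau)\sum_{k\ge0}\alpha^kP(Z+S_k\in\cdot\,),$$

whose total mass is $hH+c$. The next lemma is the myopic solution of [15] in the form we need.

**Lemma 3.1** *For $\rho\in\mathcal D$ we have $T_\rho V_\rho=V_\rho$ and*

$$U_\rho(I):=V_\rho(I)+cI=H\min_{y\ge0}G_\rho(y)+\int(I-z)^+\nu(dz). \tag{6}$$

*Moreover,*

$$\sup_{I\ge0}|V_\rho(I)-hHI|\le CH^2. \tag{7}$$

**Proof.** The point $K$ minimizes $G_\rho$, and $G_\rho(y\vee K)-G_\rho(K)=\kappa(1-\tau)E(y-Z)^+$. The function $w(y)=\int(y-z)^+\nu(dz)$ vanishes for $y\le K$ and satisfies

$$w(y)=G_\rho(y\vee K)-G_\rho(K)+\alpha Ew(y-D_0).$$

Let $u=HG_\rho(K)+w$. It follows that $J_\rho u(y)=u(y)$ for $y\ge K$, and $J_\rho u(y)\ge u(K)$ for $y\le K$. So $v(I)=u(I)-cI$ is a fixed point of $T_\rho$, with the infimum attained at $y=I\vee K$.

This base stock policy keeps the inventory bounded, so its cost is $v$. Any policy of finite cost has $\alpha^nEI_n\to0$, because $h>0$. Since $v$ grows linearly, iterating $v=T_\rho v$ along such a policy shows that its cost is at least $v$. This proves (6).

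Finally, $V_\rho(I)-hHI=HG_\rho(K)-\int\min\{I,z\}\nu(dz)$, and $\int z\,\nu(dz)=(hH+c)(EZ+\alpha Hm(\rho))$. This gives (7). ∎

For a signed measure $\xi$ with a finite first absolute moment, put $\Delta(x)=\int(s-x)^+\xi(ds)$ for $x\ge0$. Define the seminorms

$$A(\xi):=\sup_{x\ge0}|\Delta(x)|,$$

$$B(\xi):=A(\xi)+\sup_{x\le H}\Big|\int_0^x\Delta(z)\,dz\Big|+H\sup_{x\ge H}|\Delta(x)|+\int_0^H|\xi((x,\infty))|\,dx.$$

The first three terms of $B$ are suprema of $|\int f\,d\xi|$ over the families

$$\{(s-x)^+\}_{x\ge0},\qquad\Big\{\int_0^x(s-z)^+dz\Big\}_{x\le H},\qquad\{H(s-x)^+\}_{x\ge H}. \tag{8}$$

The last term is $\int_0^H|\int f_x\,d\xi|\,(1+x)^{-2}dx$, where $f_x(s)=(1+x)^21_{\{s>x\}}$. All these functions lie between $0$ and $2\psi_H$, where

$$\psi_H(s):=(1+s)\min\{1+s,H\}.$$

In particular,

$$A(\xi)\le B(\xi)\le C\int\psi_H\,d|\xi|. \tag{9}$$

The next two lemmas bound the effect of a change of law from above and from below. They are proved in Section 6.

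**Lemma 3.2** *Assume (1). Let $\rho\in\mathcal D$ and $\mu_1,\ldots,\mu_n\in\mathcal M$. Let $v_k=T_{\mu_k}v_{k-1}$, where $v_0(I)+cI$ is nondecreasing and $v_0-V_\rho$ is bounded. Then, for $0\le\theta\le1$,*

$$\begin{aligned}\|v_n-V_\rho\|_\theta\le{}&\alpha^n\|v_0-V_\rho\|_0+CH\max_kA(\mu_k-\rho)\\&+CH^{1-\theta}\max_kB(\mu_k-\rho)+CH^{2-\theta}\max_k|m(\mu_k)-m(\rho)|.\end{aligned} \tag{10}$$

**Lemma 3.3** *Let $\rho,\sigma\in\mathcal D$, $\xi=\sigma-\rho$ and $\chi_H(s):=H^2(e^{-s/H}-1+s/H)$. Then, for $0\le\theta\le1$, and whether or not (1) holds,*

$$H^{\theta-1}\|V_\sigma-V_\rho\|_\theta\ge C^{-1}\Big|\int(\chi_H(s)-Hs)\,\xi(s)\,ds\Big|-C\int s|\xi(s)|\,ds. \tag{11}$$

## 4. Estimation of the demand law

The last term of (10) shows that an error in the mean is the most expensive one. We therefore correct the mean of the empirical measure.

Let $P_t$ be the empirical measure of $D_0,\ldots,D_{t-1}$. Put $a_t=0$ if $m(P_t)>\bar D$, and $a_t=2\bar D$ otherwise. Let $p_t\in[0,1]$ be the smallest number for which

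$$\mu_t:=(1-p_t)P_t+p_t\delta_{a_t}$$

has its mean in $[\bar D-\varepsilon,\bar D]$. If this measure is not in $\mathcal M$, reset $p_t=1$ and $a_t=\bar D$. By Jensen's inequality $\delta_{\bar D}\in\mathcal M$, so $\mu_t\in\mathcal M$ always. The estimator does not depend on $\alpha$ or $\theta$.

Its accuracy is governed by

$$\omega_{t,H}:=\inf_{0\le a\le\infty}\Big\{\Big(\frac1t\int_0^a\psi_H^2\,\bar\rho\,ds\Big)^{1/2}+\int_a^\infty\psi_H\,\bar\rho\,ds\Big\}. \tag{12}$$

Since $\psi_H\ge1$ and $\int\bar\rho\ge1$, we have $\omega_{t,H}\ge\frac12t^{-1/2}$. Under (1), the choice $a=\infty$ gives $\omega_{t,H}\le CHt^{-1/2}$.

**Theorem 4.1** *Assume (1), and let $\rho\in\mathcal D_\varepsilon$ and $t\ge1$. With maxima taken over $t/2<j\le t$:*

*E.1.* $E\max_jA(\mu_j-\rho)\le Ct^{-1/2}$.

*E.2.* $E\max_jB(\mu_j-\rho)\le C\omega_{t,H}$.

*E.3.* $E\max_j|m(\mu_j)-m(\rho)|\le C\min\{\varepsilon,t^{-1/2}\}$.

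**Proof.** We first pass from $\mu_j$ to $P_j$. Before a possible reset,

$$p_j\le|m(P_j)-m(\rho)|/\bar D\le A(P_j-\rho)/\bar D,$$

and so $A(\mu_j-\rho)\le3A(P_j-\rho)$. The identity $e^{-s}=1-s+\int_0^\infty(s-x)^+e^{-x}dx$ gives $|\int e^{-s}d\xi|\le2A(\xi)$ whenever $\xi$ has total mass zero. Hence a reset occurs only if $6A(P_j-\rho)>\gamma$. In both cases $p_j\le CA(P_j-\rho)$. By (9) and (1), $B(\delta_{a_j}-\rho)\le C$. Therefore

$$N(\mu_j-\rho)\le C\,N(P_j-\rho)\qquad\text{for }N=A\text{ and }N=B.$$

Next, symmetrization and Lévy's inequality, applied to the centered partial sums $j(P_j-\rho)$, give

$$E\max_{t/2<j\le t}N(P_j-\rho)\le8\,E\,N(P_t-\rho).$$

It remains to bound the right side. Consider a pointwise separable family of functions that is totally ordered by $\le$ and bounded in absolute value by $F$. It is a VC-subgraph class of index at most 2. By [14, Theorems 2.6.7 and 2.14.1],

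$$E\sup_f\Big|\int f\,d(P_t-\rho)\Big|\le C_0\Big(\frac1t\int F^2\rho\Big)^{1/2}$$

with a universal constant $C_0$. Applying this to the first family in (8), with $F(s)=s$, gives E.1.

For E.2, split every function into its restrictions to $[0,a]$ and to $(a,\infty)$. Apply the same inequality to the first parts, separately for each family in (8) and for each single $f_x$. In each case the second parts contribute at most $4\int_a^\infty\psi_H\bar\rho$ in expectation. Integrate the bounds for $f_x$ against $(1+x)^{-2}dx$, and minimize over $a$.

Finally, $|m(\mu_j)-m(\rho)|\le\min\{\varepsilon,A(\mu_j-\rho)\}$, which gives E.3. ∎

## 5. Estimation of the value function

Our main result is the following.

**Theorem 5.1** *Under Assumption 2.1 and (1), for all $t\ge1$, $\alpha\in[1/2,1)$, $\theta\in[0,1]$ and $\varepsilon\in[0,\bar D]$,*

$$R_t(\alpha,\theta,\varepsilon)\asymp\frac H{\sqrt t}+H^{1-\theta}\omega_{t,H}+H^{2-\theta}\min\Big\{\varepsilon,\frac1{\sqrt t}\Big\}. \tag{13}$$

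After a burn-in period, one update per observation is enough to attain this risk.

**Theorem 5.2** *Under the same hypotheses, define*

$$V_0(I):=hHI,\qquad V_t:=T_{\mu_t}V_{t-1},\quad t\ge1.$$

*Then, for every $t\ge4H\log H$ and every $\theta\in[0,1]$,*

$$\sup_{\rho\in\mathcal D_\varepsilon}E\|V_t-V_\rho\|_\theta\le C\,R_t(\alpha,\theta,\varepsilon).$$

For the envelopes proposed in [10], the formula becomes explicit.

**Corollary 5.3** *Let $\bar\rho(s)$ be a constant multiple of $\min\{1,s^{-1-r}\}$ with $r>2$, and let Assumption 2.1 hold. Then $R_t(\alpha,0,\bar D)\asymp H^2/\sqrt t$, while*

$$R_t(\alpha,0,0)\asymp\frac H{\sqrt t}\times\begin{cases}1,&r>4,\\ \sqrt{\log(1+\min\{H,t\})},&r=4,\\ \min\{H,t^{1/r}\}^{2-r/2},&2<r<4.\end{cases}$$

Thus, with a known mean, $2<r<4$ and $t\ge H^r$, the risk has order $(H^{6-r}/t)^{1/2}$.

The last result shows that (1) is an exact threshold. Suprema over $\alpha$ refer to $[1/2,1)$.

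**Theorem 5.4** *Let $\bar\rho$ be any integrable envelope satisfying Assumption 2.1.*

*(a) Suppose (1) holds and $\rho\in\mathcal D_0$. Let $\rho_t$ be any estimator with values in $\mathcal D_0$ such that $E\|\rho_t-\rho\|_{L_1}\to0$. Then*

$$E\sup_\alpha\ (1-\alpha)\|V_{\rho_t}-V_\rho\|_0\to0.$$

*(b) Suppose (1) fails. For every family of estimators $\hat V_{t,\alpha}$ there is $\rho\in\mathcal D_0$ under which, almost surely,*

$$\sup_\alpha\ (1-\alpha)\|\hat V_{t,\alpha}-V_\rho\|_0=\infty\qquad\text{for every }t.$$

*(c) We have $\sup_{t,\alpha}(1-\alpha)\sqrt t\,R_t(\alpha,1,0)<\infty$ if and only if (1) holds.*

An estimator as in (a) is obtained as in [10], by projecting any $L_1$-consistent estimator onto $\mathcal D_0$. A projection accurate to within $1/t$ suffices.

**Remark 5.5** Three comparisons with [10] are in order.

(i) The start $V_0\equiv0$ used there must be changed. Never ordering shows that it gives $V_t(I)\le(1-\alpha^t)H(hI+b\bar D)$. By (7), $\|V_t-V_\rho\|_\theta=\infty$ for every $t$ and every $\theta<1$.

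(ii) The set $\mathcal D_0$ of values in Theorem 5.4(a) cannot be replaced by $\mathcal D$. If $\sigma\in\mathcal D$ and $m(\sigma)\ne m(\rho)$, then (11) and (1) give $(1-\alpha)\|V_\sigma-V_\rho\|_0\to\infty$ as $\alpha\to1$.

(iii) In [10], condition (1) serves to show that $\mathcal D$ is closed and that $E\int s|\rho_t-\rho|\to0$. Neither step needs it. The first follows from Fatou's lemma. For the second, $m(\rho_t)\le m(\rho)$ gives, for every $a$,

$$\int s|\rho_t-\rho|\le2\int s(\rho-\rho_t)^+\le2a\|\rho_t-\rho\|_{L_1}+2\int_a^\infty s\rho.$$

## 6. Proofs

### 6.1 Proof of Lemma 3.2

*Step 1: the curvature of $V_\rho$.* Let $M=\kappa\delta_0+\alpha\nu$, and write $M(x)=M([0,x])$. By (4),

$$M(x)\le C\min\{1+x,H\}. \tag{14}$$

Let $N$ be independent of everything else, with $P(N=k)=(1-\alpha)\alpha^k$ for $k\ge0$. Then $\nu$ is $hH+c$ times the law of $Z+S_N$. Put $\lambda=ES_N=\alpha Hm(\rho)\ge\gamma H/2$. Brown's theorem [2] states that, for nonnegative summands with a finite second moment and $1-\alpha\le1/2$,

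$$\sup_{x\ge0}\big|P(S_N\le x)-(1-e^{-x/\lambda})\big|\le(1-\alpha)\frac{ED_0^2}{(ED_0)^2}.$$

By (1), the right side is at most $C/H$. The exponential distribution function is $1/\lambda$-Lipschitz, so adding $Z$ increases the error by at most $EZ/\lambda\le C/H$. Consequently

$$M(x)=\int_0^x\phi(z)\,dz+\Gamma(x),\qquad|\Gamma|\le C, \tag{15}$$

where $\phi(z)=\alpha(hH+c)\lambda^{-1}e^{-z/\lambda}$ is positive, decreasing and at most $C$.

*Step 2: one update.* Let $\mu\in\mathcal M$, $\xi=\mu-\rho$ and $r=J_\mu U_\rho-J_\rho U_\rho$. Since $\xi$ has total mass zero, $\int(x-s)^+\xi(ds)$ equals $\Delta(x)-\Delta(0)$ for $x\ge0$, and it vanishes for $x<0$. By (5) and (6),

$$r(y)=b\Delta(0)+\int_{[0,y]}[\Delta(y-z)-\Delta(0)]\,M(dz).$$

We claim that

$$|r(y)|\le CA(\xi)\ \text{ for }y\le\bar K,\qquad|r(y)|\le C\big(B(\xi)+H|\Delta(0)|\big)\ \text{ for all }y. \tag{16}$$

The first bound follows from (14). For the second, the terms containing $\Delta(0)$ contribute at most $CH|\Delta(0)|$. Split the remaining integral at $z_0=(y-H)^+$.

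By (14), the part over $[0,z_0]$ is at most $CH\sup_{x\ge H}|\Delta(x)|$ if $y\ge H$, and at most $CA(\xi)$ if $y<H$.

On $(z_0,y]$ we use (15). Since $\Delta'(x)=-\xi((x,\infty))$ a.e., integration by parts gives

$$\Big|\int_{(z_0,y]}\Delta(y-z)\,d\Gamma(z)\Big|\le CA(\xi)+C\int_0^H|\xi((x,\infty))|\,dx.$$

By the second mean value theorem there is $z_1\in[z_0,y]$ with

$$\Big|\int_{z_0}^y\Delta(y-z)\phi(z)\,dz\Big|=\phi(z_0)\Big|\int_{z_0}^{z_1}\Delta(y-z)\,dz\Big|\le C\sup_{x\le H}\Big|\int_0^x\Delta(z)\,dz\Big|.$$

This proves (16). Note that $\Delta(0)=m(\mu)-m(\rho)$.

*Step 3: iteration.* Put

$$A^*=\max_kA(\mu_k-\rho),\qquad B^*=\max_k\big\{B(\mu_k-\rho)+H|m(\mu_k)-m(\rho)|\big\}.$$

For $x\in\mathbb R$ let

$$e_k(x)=\sup\{|v_k(I)-V_\rho(I)|:\ 0\le I\le\bar K+x^+\}.$$

If $I\le\bar K+x^+$, the infima (5) that define $v_k(I)$ and $V_\rho(I)$ may both be restricted to $y\le\bar K+x^+$. For such $y$ we have $(y-s)^+\le\bar K+(x-s)^+$. Hence (16) yields

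$$e_k(x)\le CA^*+CB^*1_{\{x>0\}}+\alpha\int e_{k-1}(x-s)\,\mu_k(ds).$$

Iterating from $x=I$ and using (4), we get

$$|v_n(I)-V_\rho(I)|\le e_n(I)\le\alpha^n\|v_0-V_\rho\|_0+CHA^*+C\min\{1+I,H\}B^*.$$

Since $\min\{1+I,H\}\le(1+I)^\theta H^{1-\theta}$, this proves (10). ∎

### 6.2 Proof of Lemma 3.3

Let $X$ be exponential with mean $H$, so that $E(X-z)^+=He^{-z/H}$. Put $\ell_\rho=Ee^{-D_0/H}$ and $\zeta_\rho=Ee^{-Z/H}$. By (6),

$$\Lambda(\rho):=E[U_\rho(X)-U_\rho(0)]=\frac{\kappa(1-\tau)H\,\zeta_\rho}{1-\alpha\ell_\rho}.$$

By Jensen's inequality $E(1+X)^\theta\le(1+H)^\theta$, and so

$$|\Lambda(\sigma)-\Lambda(\rho)|\le3H^\theta\|V_\sigma-V_\rho\|_\theta. \tag{17}$$

On the other hand,

$$\frac{\Lambda(\sigma)-\Lambda(\rho)}{\kappa(1-\tau)H}=\frac{\alpha\zeta_\rho(\ell_\sigma-\ell_\rho)}{(1-\alpha\ell_\sigma)(1-\alpha\ell_\rho)}+\frac{\zeta_\sigma-\zeta_\rho}{1-\alpha\ell_\sigma}. \tag{18}$$

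For both densities $1/H\le1-\alpha\ell\le(1+\bar D)/H$. Also $\zeta_\rho\ge e^{-\bar K}$ by Jensen's inequality. The first term of (18) therefore has absolute value at least

$$C^{-1}H^2|\ell_\sigma-\ell_\rho|=C^{-1}\Big|\int(\chi_H(s)-Hs)\,\xi(s)\,ds\Big|.$$

For the second term, note that $Z$ has the law of $F_\rho^{-1}(\Upsilon)$ with $\Upsilon$ uniform on $(\tau,1)$. Hence

$$|\zeta_\sigma-\zeta_\rho|\le\frac{\int_0^1|F_\sigma^{-1}-F_\rho^{-1}|}{H(1-\tau)}=\frac{\int_0^\infty|F_\sigma-F_\rho|}{H(1-\tau)}\le\frac CH\int s|\xi(s)|\,ds.$$

So the second term is at most $C\int s|\xi|$ in absolute value. Now (3), (17) and (18) give (11). ∎

### 6.3 Proof of Theorem 5.2 and of the upper bound in Theorem 5.1

For the upper bound take $\hat V=T_{\mu_t}^nV_0$, where $V_0(I)=hHI$ and $n$ is so large that $\alpha^nH\le t^{-1/2}$. By (7), Lemma 3.2 and Theorem 4.1, its risk is at most $C$ times the right side of (13).

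Now consider the recursion of Theorem 5.2, and put $n=\lfloor t/2\rfloor$. For every $\mu\in\mathcal M$ we have $A(\mu-\rho)\le\bar D$ and $B(\mu-\rho)\le CH$. So (7) and (10) give the deterministic bound $\|V_n-V_\rho\|_0\le CH^2$.

Apply (10) again, starting from $V_n$ and using $\mu_{n+1},\ldots,\mu_t$. Theorem 4.1 bounds the expectations of the three maxima. For $t\ge4H\log H$, the remaining term is at most

$$CH^2\alpha^{t/2}\le CH^2e^{-3t/(8H)}e^{-t/(8H)}\le CH^2\cdot H^{-3/2}\Big(\frac{8H}t\Big)^{1/2}\le\frac{CH}{\sqrt t}.$$

Thus the risk of $V_t$ is also at most $C$ times the right side of (13). Theorem 5.2 follows from this and the lower bound proved next. ∎

### 6.4 Proof of the lower bound in Theorem 5.1

Steps 1 and 2 use only Assumption 2.1 and $\int s\bar\rho<\infty$.

*Step 1: an interior density.* There are $\eta>0$ and $\rho_0\in\mathcal D_0$ with

$$\eta\bar\rho\le\rho_0\le(1-\eta)\bar\rho.$$

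To see this, consider the convex set $\mathcal Z=\{(\int g,\int sg):0\le g\le\bar\rho\}\subset\mathbb R^2$. Suppose that $(1,\bar D)$ is not an interior point. Then, for some $(a_0,a_1)\ne0$, every member of $\mathcal D_0$ maximizes $\int(a_0+a_1s)g$. Every member then equals $\bar\rho1_{\{a_0+a_1s>0\}}$ a.e., contrary to Assumption 2.1. So for small $\eta$ the point

$$\frac{(1,\bar D)-\eta(\int\bar\rho,\int s\bar\rho)}{1-2\eta}$$

lies in $\mathcal Z$. If $g$ realizes it, take $\rho_0=\eta\bar\rho+(1-2\eta)g$.

Call a function $f$ *admissible* if

$$|f|\le\eta,\qquad\int f\bar\rho=0,\qquad-\varepsilon\le\int sf\bar\rho\le0,\qquad\int f^2\bar\rho\le\frac\eta{2t}.$$

Then $\sigma=\rho_0+f\bar\rho$ belongs to $\mathcal D_\varepsilon$, and its chi-square divergence from $\rho_0$ is at most $1/(2t)$. The laws of the two samples have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$ by Pinsker's inequality. Le Cam's two-point argument (see, e.g., [13, Chapter 2]) gives

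$$R_t(\alpha,\theta,\varepsilon)\ge\tfrac14\|V_\sigma-V_{\rho_0}\|_\theta. \tag{19}$$

*Step 2: restoring the mass and the mean.* Fix $s_0$ with $F_{\rho_0}(s_0)>b/(b+h)$. The functions $1$ and $s$ are linearly independent in $L_2(\bar\rho1_{[0,s_0]}ds)$. Hence there are bounded functions $\beta_0,\beta_1$, supported in $[0,s_0]$, with $\int s^i\beta_j\bar\rho=1_{\{i=j\}}$ for $i,j\in\{0,1\}$. For bounded $f$ put

$$f^\circ:=f-\beta_0\int f\bar\rho-\beta_1\int sf\bar\rho,$$

so that $\int f^\circ\bar\rho=\int sf^\circ\bar\rho=0$.

Let $0\le\varphi\le1$ and $n(\varphi):=\int(1+s)\varphi\bar\rho$. Then $|\varphi^\circ-\varphi|\le Cn(\varphi)1_{[0,s_0]}$, and in particular $|\varphi^\circ|\le C$. So there is $\lambda_0>0$, independent of $\varphi$, such that for $0\le\lambda\le\lambda_0$,

$$\rho_\lambda:=\rho_0+\lambda\varphi^\circ\bar\rho\in\mathcal D_0\qquad\text{and}\qquad\rho_\lambda\ge\eta\bar\rho/2.$$

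Elementary bounds on the exponential function give

$$\tfrac13s\min\{s,H\}\le\chi_H(s)\le s\min\{s,H\}. \tag{20}$$

Hence $\psi_H\le3\chi_H+2(1+s)$, and $\chi_H\le s_0^2$ on $[0,s_0]$. Lemma 3.3 now yields, for $\lambda,\lambda'\in[0,\lambda_0]$,

$$H^{\theta-1}\|V_{\rho_\lambda}-V_{\rho_{\lambda'}}\|_\theta\ge|\lambda-\lambda'|\Big(C^{-1}\int\psi_H\varphi\bar\rho-Cn(\varphi)\Big). \tag{21}$$

From now on assume (1), and write $R=R_t(\alpha,\theta,\varepsilon)$.

*Step 3: the first term of (13).* By (3), the $\tau$-quantile $K$ of $\rho_0$ lies in the compact set

$$\mathcal K=\Big\{y:\frac{b-c}{b+h}\le F_{\rho_0}(y)\le\frac b{b+h}\Big\},$$

which does not depend on $\alpha$. For $y\in\mathcal K$, both $[0,y]$ and $[y,s_0]$ have positive $\bar\rho$-measure. Therefore $1$, $s$ and $(y-s)^+$ are linearly independent in $L_2(\bar\rho1_{[0,s_0]}ds)$. Their Gram matrix is continuous in $y$, so its inverse is bounded on $\mathcal K$. We obtain a function $g$, supported in $[0,s_0]$, with

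$$|g|\le C,\qquad\int g\bar\rho=\int sg\bar\rho=0,\qquad\int(K-s)^+g\bar\rho=-1.$$

For a small constant $\lambda$, the function $f=\lambda t^{-1/2}g$ is admissible. By (6),

$$V_\sigma(0)\le HG_\sigma(K)=V_{\rho_0}(0)-\kappa\lambda Ht^{-1/2}.$$

Since $\kappa\ge h$, (19) gives

$$R\ge C^{-1}Ht^{-1/2}. \tag{22}$$

*Step 4: the second term.* Let $\varphi=\min\{1,\psi_H/L\}$, with $L\ge1$ chosen so that $\int\varphi^2\bar\rho=1/t$. Such an $L$ exists, because the integral is continuous in $L$, is at least 1 at $L=1$, and tends to 0. Let $a$ satisfy $\psi_H(a)=L$, and put

$$Q:=\int\psi_H\varphi\bar\rho=\frac1L\int_0^a\psi_H^2\bar\rho+\int_a^\infty\psi_H\bar\rho.$$

Since $\psi_H\ge L\varphi$, we have $Q\ge L/t$. Hence $t^{-1}\int_0^a\psi_H^2\bar\rho\le LQ/t\le Q^2$, and so $\omega_{t,H}\le2Q$.

By (1) and the Cauchy–Schwarz inequality, $n(\varphi)\le Ct^{-1/2}$. Therefore $\int(\varphi^\circ)^2\bar\rho\le C/t$, and $\lambda\varphi^\circ$ is admissible for a small constant $\lambda\le\lambda_0$. From (19) and (21),

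$$R\ge C^{-1}H^{1-\theta}\omega_{t,H}-CHt^{-1/2}. \tag{23}$$

*Step 5: the third term.* The function $f=-\lambda\min\{\varepsilon,t^{-1/2}\}\beta_1$ is admissible for a small constant $\lambda\le1$. It lowers the mean by $\lambda\min\{\varepsilon,t^{-1/2}\}$, while $\int(\chi_H+s)|f|\bar\rho\le Ct^{-1/2}$. From (19) and (11),

$$R\ge C^{-1}H^{2-\theta}\min\{\varepsilon,t^{-1/2}\}-CHt^{-1/2}. \tag{24}$$

Adding (23), (24) and a sufficiently large constant multiple of (22) proves the lower bound in (13). ∎

### 6.5 Proof of Corollary 5.3

By (13) and the bounds following (12), $R_t(\alpha,0,\bar D)\asymp H^2t^{-1/2}$ and $R_t(\alpha,0,0)\asymp H\omega_{t,H}$. Put $x=\min\{H,t^{1/r}\}\ge1$ and

$$\Phi:=\int_0^x\psi_H^2\bar\rho\asymp\int_0^x(1+s)^{3-r}ds.$$

Note that $\Phi\ge C^{-1}x^{4-r}\ge C^{-1}x^4/t$. It suffices to show that $\omega_{t,H}\asymp(\Phi/t)^{1/2}$.

For the upper bound, if $x=t^{1/r}$, take $a=x$ in (12). The tail term is then at most $Cx^{2-r}=C(x^{4-r}/t)^{1/2}$. If $x=H$, take $a=\infty$ and use $\int_H^\infty\psi_H^2\bar\rho\le CH^{4-r}$.

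For the lower bound, fix any $a$. Either $\int_0^a\psi_H^2\bar\rho\ge\Phi/2$, or

$$\int_a^x\psi_H\bar\rho\ge\frac{\Phi}{2\psi_H(x)}\ge C^{-1}(\Phi/t)^{1/2}.\qquad∎$$

### 6.6 Proof of Theorem 5.4

(a) For $\sigma\in\mathcal D_0$, apply Lemma 3.2 with $\theta=0$, $v_0=V_\sigma$ and all $\mu_k=\sigma$. Then $v_n=V_\sigma$ for every $n$. Letting $n\to\infty$ and using (9), we get, for all $\alpha$ and all $a>0$,

$$(1-\alpha)\|V_\sigma-V_\rho\|_0\le C\int(1+s)^2|\sigma-\rho|\le C(1+a)^2\|\sigma-\rho\|_{L_1}+C\int_a^\infty(1+s)^2\bar\rho.$$

Put $\sigma=\rho_t$, take the supremum over $\alpha$ and then expectations. Let $t\to\infty$ and afterwards $a\to\infty$.

(b) We may assume that $\int s\bar\rho<\infty$. Indeed, if this integral is infinite, choose disjoint intervals $E_j\subset[2^j,\infty)$ with $\int_{E_j}s\bar\rho=2^{-j}$. Replace $\bar\rho$ by the pointwise maximum of $\bar\rho1_{\cup E_j}$ and two distinct members of $\mathcal D_0$. The new envelope has a finite first moment and an infinite second moment, satisfies Assumption 2.1, and defines a subset of $\mathcal D_0$.

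Take $\varphi\equiv1$ in Step 2 of Section 6.4. By monotone convergence, $\int\psi_H\bar\rho\to\infty$ as $H\to\infty$. So (21) gives

$$H^{-1}\|V_{\rho_\lambda}-V_{\rho_{\lambda'}}\|_0\to\infty\qquad\text{whenever }\lambda\ne\lambda'.$$

For fixed $t$, the events

$$\Omega_{t,\lambda}=\Big\{\sup_{H=2,3,\ldots}H^{-1}\|\hat V_{t,\alpha}-V_{\rho_\lambda}\|_0<\infty\Big\},\qquad\lambda\in[0,\lambda_0],$$

are therefore pairwise disjoint. Only countably many of them have positive probability under $\rho_0$. Hence there is a $\lambda$ for which $\Omega_{t,\lambda}$ is null under $\rho_0$ for every $t$. Each $\Omega_{t,\lambda}$ depends on $t$ observations, and $\rho_\lambda$ is equivalent to $\rho_0$. So these events are also null under $\rho=\rho_\lambda$.

(c) If (1) holds, Theorem 5.1 and the bound $\omega_{t,H}\le CHt^{-1/2}$ give $R_t(\alpha,1,0)\le CHt^{-1/2}$.

Suppose that (1) fails. As in (b), assume $\int s\bar\rho<\infty$. Given any $v\ge1$, choose $x$ with $\int_0^xs^2\bar\rho=v$. For $H\ge6x$ choose $x'>H$ with $\int_H^{x'}s^2\bar\rho=v$. Put

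$$g(s)=s\big(1_{[H,x']}(s)-1_{[0,x]}(s)\big).$$

Then $\int sg\bar\rho=0$ and $|\int g\bar\rho|\le C$, so $|g^\circ-g|\le C1_{[0,s_0]}$. Using (20), we obtain

$$\int\chi_Hg^\circ\bar\rho\ge\frac{Hv}3-xv-C\ge\frac{Hv}6-C,\qquad\int s|g^\circ|\bar\rho\le Cv,\qquad\int(g^\circ)^2\bar\rho\le Cv.$$

For a small constant $\lambda$, independent of $v$ and $H$, the function $\lambda(tv)^{-1/2}g^\circ$ is admissible for all large $t$. For such $t$, (19) and (11) with $\theta=1$ give

$$(1-\alpha)\sqrt t\,R_t(\alpha,1,0)\ge\Big(C^{-1}-\frac CH\Big)\sqrt v.$$

We may take $H$ as large as we like, and $v$ is arbitrary. So the supremum is infinite. ∎

## 7. Concluding remarks

Under the second moment condition, the weight in the convergence theorem of [10] can be removed altogether, and Theorem 5.1 gives the cost of doing so up to constants. Relative to the linear weight, the cost is a factor of order $H$ when the mean is unknown. When the mean is known it is of order $\sqrt t\,\omega_{t,H}$.

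Since the envelope is otherwise arbitrary, the theorem is also a local statement. Taking $\bar\rho=2\rho^*$ and $\bar D=m(\rho^*)$ gives the risk in a neighborhood of any density $\rho^*$ with finite variance.

The results concern the value function and make no claim about the regret of ordering policies. The constants depend on the costs, the envelope and $\bar D$, so the regime of [11], where the mean demand vanishes as the horizon grows, is not covered. When (1) fails, we have proved the impossibility statements of Theorem 5.4 but have not determined the order of the risk.
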